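# From Coalitions to Individuals: Uniqueness and Hardness of Responsibility Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the framework of Baier, Funke and Majumdar, responsibility for an outcome of an extensive form game is allocated in two steps: one determines the responsible coalitions and then passes to individuals. The first step takes polynomial time per coalition, and it links forward to backward responsibility. We ask whether any choice of the second step retains these features.

Call a rule that selects individuals on the sole basis of the responsible coalitions *fair* if it always selects somebody, never selects an irrelevant player, and ignores the players' names. We prove that for *every* fair rule, deciding individual backward responsibility, strategic or causal, is hard for graph isomorphism under deterministic polynomial-time Turing reductions, and for equivalence of binary linear codes under quasi-polynomial ones. This holds already in games of perfect information with chance moves.

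We further show that exactly one fair rule makes the forward verdict on a player agree with her strategic backward verdict whenever the latter is the same on all plays with the outcome. Its forward version can be evaluated in time $N^{O(\log N)}$ on games of perfect recall with $N$ states. Under the exponential time hypothesis, this exponent is optimal up to a constant factor.

## 1 Introduction

Harm in a multi-agent system is usually brought about by several agents together, yet it is individuals who are called to account. A formal theory of responsibility therefore has to explain how judgments about groups turn into judgments about their members.

Baier, Funke and Majumdar [6] proceed in two steps. They first define when a coalition in an extensive form game is responsible for an event $E$. They do so in a forward sense, which concerns the whole game, and in two backward senses, strategic and causal, which concern a single play. They then apply the Shapley value. Their first step has two attractive properties. Responsibility of a coalition can be checked in polynomial time. Moreover, general and specific responsibility fit together: a coalition contains a forward responsible coalition if and only if it contains a strategically backward responsible one on every play ending in $E$. The Shapley value loses both properties (Example 3.4 and Remark 4.10). But it is only one of many possible second steps, and one may hope that another does better.

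In this paper we consider all second steps at once. A *verdict rule* receives the responsible coalitions and names a set of individuals. It is *fair* if it names somebody, names only members of responsible coalitions, and commutes with renaming the players. The usual power indices all give fair rules, by naming the players of positive value.

Our main result concerns tractability. For every fair rule, deciding whether it holds a given player backward responsible is hard for graph isomorphism under deterministic polynomial-time Turing reductions, and for equivalence of binary linear codes under quasi-polynomial ones (Theorem 4.8). This applies to both backward notions, in games of perfect information with chance moves. Dropping any one of the three conditions admits a polynomial-time rule. The difficulty in the proof is that the rule is unknown and may ignore most relevant players. We show that it must either detect a hidden satisfying assignment or produce canonical forms.

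Our second result concerns the link between general and specific responsibility. Call a rule *consistent* if a player who receives the same strategic backward verdict on every $E$-play also receives it as her forward verdict. There is exactly one fair and consistent rule (Theorem 3.5). It names the members of the smallest sets that meet every responsible coalition.

Finally, the forward version of this rule can be evaluated in time $N^{O(\log N)}$ on games of perfect recall with $N$ states, and not in time $N^{o(\log N)}$ under the exponential time hypothesis (Theorem 4.2). So, unless code equivalence has a quasi-polynomial algorithm, the notions of [6] come apart at the level of individuals: forward responsibility admits a fair quasi-polynomial rule, and neither backward notion does.

**Other related work.** Hardness is known for many particular measures, including the Shapley value of weighted majority games [14] and responsibility in transition systems [7, 20]. Such results have prompted a search for more tractable measures [10]. We are not aware of an earlier lower bound for responsibility that assumes only the three conditions above. Our proof is related to analogues of Rice's theorem in circuit complexity [12, 16, 18]. Section 6 gives a detailed comparison.

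## 2 Preliminaries

We use the model of [6]. A *game* $\mathcal G$ is a finite tree with $N$ states whose leaves are labeled $E$ or $\neg E$. Each inner state belongs to Nature or to a player in $[n]=\{1,\dots,n\}$, and its outgoing edges are called *actions*. Every player owns a state, and all actions of Nature have positive probability. The states of each owner are partitioned into *information sets*, within which the available actions agree. We assume *perfect recall*: two states in an information set of player $i$ are reached by the same sequence of information sets and actions of $i$. The game has *perfect information* if all information sets are singletons.

A *strategy* chooses a distribution over actions at each information set of its player. A *play* is a path from the root to a leaf, and an *$E$-play* if that leaf is labeled $E$. It is *consistent* with a strategy if it uses no action to which the strategy gives probability zero.

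In the game $\mathcal G_C$, the coalition $C\subseteq[n]$ acts as one player and pools its knowledge. Two of its states share an information set if they do so in $\mathcal G$ and are reached by the same sequence of information sets and actions of members of $C$. Thus $C$ has perfect recall.

**Definition 2.1 (Responsibility of coalitions [6]).** Let $\rho$ be an $E$-play and $\sigma$ a strategy profile with which $\rho$ is consistent. Consider the following properties of $C$ in $\mathcal G_C$.

- (**F**) $C$ has a strategy with which no $E$-play is consistent.
- (**S**) There are a state $s$ of $C$ on $\rho$ and a strategy of $C$ such that $\rho$ is consistent with it up to $s$, and no $E$-play through the information set of $s$ is consistent with it.
- (**C**) $C$ has a strategy such that no $E$-play is simultaneously consistent with it, with $\sigma$ outside $C$, and with Nature's choices at the information sets visited by $\rho$.

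The minimal coalitions with these properties are *forward*, *strategically backward* and *causally backward responsible*, respectively.

In (**S**) we make explicit that $s$ belongs to $C$, so that its information set describes the knowledge of $C$. This is the reading needed in the proof of (1) below.

All three properties pass to supersets. We denote their indicator functions by $g_{\mathbf f}$, $g_{\mathbf s,\rho}$ and $g_{\mathbf c,\rho,\sigma}$, omitting $\rho$ and $\sigma$ when they are clear. We use two results of [6]: each of these functions can be evaluated in polynomial time, and

$$g_{\mathbf f}=\bigwedge_{\rho\ E\text{-play}} g_{\mathbf s,\rho}. \tag{1}$$

A *simple game* is a monotone function $g\colon 2^{[n]}\to\{0,1\}$ with $g(\emptyset)=0$ and $g([n])=1$. We only consider instances in which the function under discussion is a simple game, since otherwise there is nothing to allocate. If $g_{\mathbf f}$ is a simple game, then so is every $g_{\mathbf s,\rho}$. We often write simple games as formulas, with $x_i$ meaning $i\in C$.

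Player $i$ is *null* if $g(C\cup\{i\})=g(C)$ for all $C$. A set $B$ is *blocking* if $g([n]\setminus B)=0$, and $\kappa(g)$ is the least size of a blocking set. A set is blocking for $g\wedge g'$ if and only if it is blocking for $g$ or for $g'$.

## 3 Individual responsibility

### 3.1 Verdict rules

We ask as little as possible of the second step. It only has to say who is responsible.

**Definition 3.1 (Fair rule).** A *verdict rule* $V$ assigns a set $V(g)\subseteq[n]$ to each simple game $g$ on $[n]$, for every $n$. It is *fair* if:

- (V1) $V(g)\neq\emptyset$;
- (V2) $V(g)$ contains no null player;
- (V3) $V(\pi g)=\pi V(g)$ for every permutation $\pi$ of $[n]$, where $(\pi g)(\pi C)=g(C)$.

The players with positive responsibility value in [6] are the non-null players, and this defines a fair rule. Another fair rule is

$$V^*(g)=\bigcup\{B \mid B\text{ is blocking and }|B|=\kappa(g)\}.$$

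### 3.2 Relating forward and backward verdicts

We first note that (1) is the only constraint relating the two kinds of simple games.

**Lemma 3.2.** *For any simple games $g_1,\dots,g_m$ on $[n]$ there is a game in which $\{g_{\mathbf s,\rho}\mid\rho\text{ an }E\text{-play}\}=\{g_1,\dots,g_m\}$, and hence $g_{\mathbf f}=g_1\wedge\dots\wedge g_m$.*

*Proof.* Nature chooses $j$ and announces it. The players then vote yes or no in turn, without seeing earlier votes. The event $E$ occurs if $g_j$ is $0$ on the set of yes-voters. Every branch $j$ contains an $E$-play. Let $\rho$ be any such play.

If $g_j(C)=1$, then the first state of $C$ on $\rho$ and the strategy of always voting yes witness (**S**). If $g_j(C)=0$, take any state $s$ of $C$ on $\rho$ and any strategy with which $\rho$ is consistent up to $s$. The information set of $s$ in $\mathcal G_C$ records only $j$ and the earlier votes in $C$. It is therefore visited by a consistent play on which everybody outside $C$ votes no, and this is an $E$-play. Thus $g_{\mathbf s,\rho}=g_j$. ∎

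Taking $g_1=x_1$ and $g_2=x_2$ shows that a forward responsible individual cannot be required to be backward responsible on all $E$-plays. What we can ask is that unanimous verdicts be respected.

**Definition 3.3 (Consistency).** A verdict rule $V$ is *consistent* if in every game

$$\bigcap_{\rho\ E\text{-play}}V(g_{\mathbf s,\rho})\;\subseteq\;V(g_{\mathbf f})\;\subseteq\;\bigcup_{\rho\ E\text{-play}}V(g_{\mathbf s,\rho}).$$

**Example 3.4 (Two emergencies).** One of two emergencies is announced, and three operators decide independently whether to act. The first is contained if operator 1 and one other operator act. The second is contained if operator 2 and one other operator act. This is the game of Lemma 3.2 for $g_1=x_1\wedge(x_2\vee x_3)$ and $g_2=x_2\wedge(x_1\vee x_3)$, so $g_{\mathbf f}=x_1\wedge x_2$. Operator 3 has backward responsibility value $1/6$ on every $E$-play, but her forward value is $0$.

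**Theorem 3.5 (Uniqueness).** *$V^*$ is the only fair and consistent verdict rule.*

*Proof.* The set $V^*(g_1\wedge\dots\wedge g_m)$ is the union of the sets $V^*(g_j)$ over those $j$ that minimize $\kappa(g_j)$. By (1), $V^*$ is consistent.

Conversely, let $V$ be fair and consistent. By Lemma 3.2, a player who receives the same verdict in several simple games also receives it in their conjunction. Fix $g$ and $i$, put $\kappa=\kappa(g)$, and let

$$g'=\bigwedge_{\pi(i)=i}\pi g .$$

By (V3), player $i$ receives the same verdict in all these games $\pi g$. Hence $i\in V(g)$ if and only if $i\in V(g')$.

Let $g^{+}$ be the simple game whose blocking sets are the $B$ with $|B|\ge\kappa$. By (V1) and (V3), $V(g^{+})=[n]$. If $\kappa<n$, let $g^{-}$ be the simple game whose blocking sets are the $B$ with $|B\setminus\{i\}|\ge\kappa$. By (V2), $i\notin V(g^{-})$.

Suppose $i\notin V^*(g)$. Then some blocking set of size $\kappa$ avoids $i$, and every blocking set containing $i$ has more than $\kappa$ elements. Therefore $g'=g^{-}$, and $i\notin V(g)$.

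Suppose $i\in V^*(g)$. Then $\kappa(g')=\kappa$, and every set of size at least $\kappa$ that contains $i$ is blocking for $g'$. If $\kappa=n$, then $g'=g^{+}$. Otherwise $g'\wedge g^{-}=g^{+}$, so $i\notin V(g')$ would imply $i\notin V(g^{+})$. In both cases $i\in V(g')$, and hence $i\in V(g)$. ∎

**Remark 3.6.** Allowing different rules for forward and backward verdicts gains nothing, by Lemma 3.2 with $m=1$.

The theorem also constrains numerical values. Consider a non-negative anonymous index that vanishes on null players and is positive for somebody in every simple game. If a player's forward value always lies between her least and greatest strategic backward value, then the index is positive exactly on $V^*$. One such index gives $1/\kappa(g)$ to each member of $V^*(g)$. For $n\ge3$, no such index always sums to $1$: player 1 would receive $1/2$ in $x_1\wedge x_2$ and in $x_1\wedge x_3$, but $1/3$ in their conjunction.

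## 4 Computational complexity

### 4.1 Forward responsibility

For a play $\rho$, let $A(\rho)$ be the set of players who own a state on $\rho$ with at least two actions. Every smallest blocking set is close to one of these sets. The proof uses the halving argument familiar from heavy path decompositions [23].

**Lemma 4.1.** *For every smallest blocking set $B$ of $g_{\mathbf f}$ there is an $E$-play $\rho$ with $|B\setminus A(\rho)|\le|A(\rho)\setminus B|\le\log_2N$.*

*Proof.* Let $C=[n]\setminus B$. For an information set $I$ of $C$ in $\mathcal G_C$, let $\lambda(I)$ count the plays visiting $I$, and let $\lambda(I,a)$ count those that take action $a$ there. By perfect recall, $\lambda(I)=\sum_a\lambda(I,a)$. Let $C$ always choose an action minimizing $\lambda(I,a)$. Since $C$ does not satisfy (**F**), some $E$-play $\rho$ is consistent with this strategy.

Suppose $\rho$ takes $a$ at $I$ and later visits the information set $I'$ of $C$. By perfect recall, every play through $I'$ takes $a$ at $I$, so $\lambda(I')\le\lambda(I,a)$. If $I$ has at least two actions, then $1\le\lambda(I,a)\le\lambda(I)/2$. Hence $\rho$ visits at most $\log_2N$ such information sets, and $|A(\rho)\setminus B|\le\log_2N$.

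The play $\rho$ is consistent with every strategy of the complement of $A(\rho)$, so $A(\rho)$ is blocking. Thus $|B|\le|A(\rho)|$, which gives the first inequality. ∎

The *exponential time hypothesis* [19] implies that satisfiability of 3-CNF formulas in $m$ variables cannot be decided in time $2^{o(m)}$.

**Theorem 4.2 (Complexity of forward verdicts).** *In games of perfect recall, $V^*(g_{\mathbf f})$ can be computed in time $N^{O(\log N)}$. Under the exponential time hypothesis it cannot be computed in time $N^{o(\log N)}$, even in games of perfect information with chance moves.*

*Proof.* At most $N(n+1)^{2\log_2N}$ sets differ from some $A(\rho)$ in at most $2\log_2N$ players. Test each for being blocking, and take the union of the smallest that are. This is correct by Lemma 4.1.

For the lower bound we use trees of perfect information. In such a tree, $B$ is blocking if and only if $B$ and Nature together can force $E$. We then say that $B$ *blocks* the tree. We need two gadgets.

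- In the tree $D_i$, player $i$ chooses between $E$ and $\neg E$. It is blocked exactly by the sets containing $i$.
- In $\mathrm{Vote}_k(T,T')$, $2k+1$ new players vote openly in turn, and the majority decides whether a copy of $T$ or of $T'$ follows. A set containing at most $k$ of these voters blocks this tree if and only if it blocks both $T$ and $T'$.

Let $\psi$ be a 3-CNF formula, padded to have $r^2$ variables with $r$ a power of two. Split the variables into $r$ groups of size $r$. For the $j$-th group create a set $G_j$ of $2^r$ players, one for each assignment to the group.

For dyadic intervals $J\subseteq[r]$ define trees $T_J$ as follows. In $T_{\{j\}}$, Nature chooses some $D_i$ with $i\in G_j$. If $J$ has halves $J'$ and $J''$, then $T_J=\mathrm{Vote}_{|J|}(T_{J'},T_{J''})$. A set of at most $|J|$ players of $T_J$ blocks $T_J$ if and only if it consists of one player from each $G_j$, $j\in J$. This follows by induction: the set blocks $T_J$ exactly if it blocks both halves, and these have disjoint sets of players and need at least $|J|/2$ players each.

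In the tree $T_\psi$, a new player chooses a clause, and Nature then chooses some $D_i$ such that the partial assignment of $i$ satisfies this clause. The sets of size at most $r$ that block $T=\mathrm{Vote}_r(T_{[r]},T_\psi)$ are now precisely the sets of $r$ players that encode a satisfying assignment.

Finally, let Nature choose between $T$ and a tree in which new players $z_0,\dots,z_r$ may in turn end the game with $\neg E$, and $E$ occurs if none does. The second tree is blocked exactly by the supersets of $\{z_0,\dots,z_r\}$. Thus $z_0\in V^*(g_{\mathbf f})$ if and only if $\psi$ is unsatisfiable.

Every play contains $O(r+r/2+r/4+\cdots)=O(r)$ votes, so $N=2^{O(r)}$. An algorithm with running time $N^{o(\log N)}$ would decide satisfiability of $\psi$ in time $2^{o(r^2)}$. ∎

### 4.2 Slice properties

There is no analogue of Lemma 4.1 for backward responsibility, because it can express arbitrary monotone formulas.

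**Lemma 4.3.** *From a monotone formula for a simple game $g$ one can construct in polynomial time a game of perfect information, an $E$-play $\rho$ and a pure strategy profile $\sigma$ with $g_{\mathbf s,\rho}=g_{\mathbf c,\rho,\sigma}=g$.*

*Proof.* Remove constants from the formula. Let $T_h$ be its syntax tree, with disjunctions owned by player $h$, conjunctions owned by Nature, and each leaf $x_i$ replaced by $D_i$. The players $h=1,\dots,n$ are asked in turn whether they pass or take charge. If $h$ takes charge, then $T_h$ is played. If all pass, then $E$ occurs, and this is the play $\rho$. Under $\sigma$, every player $i$ passes, chooses $E$ in $D_i$, and chooses the first successor at disjunctions.

If $g(C)=1$, then any $h\in C$ can take charge and keep the play within subformulas that are true for $C$. It ends in some $D_i$ with $i\in C$, so (**S**) and (**C**) hold.

If $g(C)=0$, start at any state on $\rho$ and let the players outside $C$ follow $\sigma$. Either all remaining players pass, or some $h\in C$ takes charge. In the latter case Nature can keep the play within false subformulas, and it ends in some $D_i$ with $i\notin C$. Since $\rho$ contains no state of Nature, both (**S**) and (**C**) fail. ∎

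For $X=[2k]$, let $\Omega$ be the set of $k$-element subsets of $X$. A Boolean formula with variables in $X$ *describes* the family of those members of $\Omega$ that satisfy it.

**Definition 4.4 (Slice property).** A *slice property* $P$ assigns a bit to each family $\mathcal H\subseteq\Omega$, for every $k\geq1$, such that $P(\emptyset)=0$, $P(\Omega)=1$, and $P(\pi\mathcal H)=P(\mathcal H)$ for all permutations $\pi$ of $X$. A *query* to $P$ consists of $X$ and a formula, and returns the value of $P$ on the family described.

**Lemma 4.5.** *For every fair rule $V$ there is a slice property $P$ such that each query to $P$ reduces in polynomial time to one question "$z\in V(g_{\mathbf t})$?" about a game of perfect information. This holds for $\mathbf t=\mathbf s$ and for $\mathbf t=\mathbf c$.*

*Proof.* Add a player $z$ to $X$. Let $g_{\mathcal H}(C)=1$ if $|C\cap X|>k$, or if $z\in C$ and $C\cap X\in\mathcal H$. Otherwise let $g_{\mathcal H}(C)=0$. This is a simple game. Put $P(\mathcal H)=1$ if and only if $z\in V(g_{\mathcal H})$.

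Invariance follows from (V3). Player $z$ is null in $g_\emptyset$, so $P(\emptyset)=0$. The game $g_\Omega$ is the majority game on all $2k+1$ players, so $P(\Omega)=1$ by (V1) and (V3).

Monotone formulas $\mathrm{Th}_j(Y)$ expressing $|C\cap Y|\ge j$ can be built in polynomial time from sorting networks of logarithmic depth [1]. Given a formula describing $\mathcal H$, push its negations to the variables. Following Berkowitz [9], replace each $\neg x$ by $\mathrm{Th}_k(X\setminus\{x\})$. The resulting monotone formula $\psi^+$ still describes $\mathcal H$, and

$$g_{\mathcal H}=\mathrm{Th}_{k+1}(X)\vee\bigl(z\wedge \mathrm{Th}_k(X)\wedge\psi^+\bigr).$$

Now apply Lemma 4.3. ∎

### 4.3 Critical pairs

Fix a slice property $P$. A pair $(\mathcal A,\mathcal Z)$ of families is *critical* if $P(\mathcal A)=0$ and $P(\mathcal A\cup\mathcal Z)=1$. In particular, $\mathcal Z\neq\emptyset$. The pair $(\emptyset,\Omega)$ is critical.

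A critical pair can be *refined* by a map $K\colon\mathcal Z\to\{0,\dots,2^b-1\}$, given by one formula per output bit. Put

$$\mathcal A_t=\mathcal A\cup\{S\in\mathcal Z\mid K(S)<t\}.$$

Since $P(\mathcal A_0)=0$ and $P(\mathcal A_{2^b})=1$, bisection finds with $b$ queries some $t$ with $P(\mathcal A_t)=0$ and $P(\mathcal A_{t+1})=1$. This does not require $P$ to be monotone, and $t$ depends only on the answers to the queries. The pair $(\mathcal A_t,\{S\in\mathcal Z\mid K(S)=t\})$ is again critical.

Our plan is to view each $S$ as a $0/1$ matrix, to order the vertices of a graph by the rows of $S$, and to refine by the reordered graph. The resulting $t$ will be a canonical form. The obstacle is that $P$ might change its value on matrices with equal rows, which determine no order. We overcome it by the following variant of a planting argument from [12, 18].

**Lemma 4.6.** *Let $(\mathcal A,\mathcal D)$ be critical. Let $\pi_w$, for $w\in\{0,1\}^\ell$, be permutations of $X$ with $\pi_w\mathcal A=\mathcal A$. Let $\mathrm{dec}\colon\Omega\to\{0,1\}^\ell$ satisfy $\mathrm{dec}(\pi_wS)=w$ for all $w$ and all $S\in\mathcal D$. Given formulas for $\mathcal A$, $\mathcal D$, $\mathrm{dec}$ and $(w,S)\mapsto\pi_w^{-1}S$, one query of polynomial size decides satisfiability of any formula $\psi$ in $\ell$ variables that has at most one satisfying assignment.*

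*Proof.* Query the family

$$\mathcal A\cup\{S\mid\psi(\mathrm{dec}(S))\text{ holds and }\pi_{\mathrm{dec}(S)}^{-1}S\in\mathcal D\}.$$

If $\psi$ is unsatisfiable, this is $\mathcal A$ and has value $0$. If $w$ is the only satisfying assignment, it is $\mathcal A\cup\pi_w\mathcal D=\pi_w(\mathcal A\cup\mathcal D)$ and has value $1$. ∎

We call such a collection of formulas an *$\ell$-tester*. To construct testers we use two known results.

*Codes* [24]. There is an integer $q$ such that, for all $1\le\ell\le L$, one can construct in time polynomial in $L$ formulas for a map $\mathrm{enc}\colon\{0,1\}^\ell\to\{0,1\}^{qL}$ and for a decoder that recovers $w$ from every string within Hamming distance $L$ of $\mathrm{enc}(w)$. These are Spielman's explicit asymptotically good codes, suitably padded. Their encoding and decoding circuits have logarithmic depth.

*Expansion.* Let $p$ be prime and identify $[v]$, where $v=p^2+p+1$, with the points of the projective plane over $\mathbb F_p$. The six elementary matrices generating $\mathrm{SL}_3(\mathbb Z)$ induce permutations $\gamma_1,\dots,\gamma_6$ of $[v]$. There is an $\varepsilon\in(0,1]$, independent of $p$, such that every subset $R$ of the $M=v(v-1)$ ordered pairs of distinct points satisfies

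$$\max_a|R\mathbin{\triangle}\gamma_aR|\ \ge\ \varepsilon\min(|R|,\,M-|R|). \tag{2}$$

Indeed, $\mathrm{SL}_3(\mathbb Z)$ has Kazhdan's property (T) [8]: for some $\varepsilon_0>0$, every vector $f$ in a unitary representation without non-zero invariant vectors satisfies $\max_a\|\gamma_af-f\|\ge\varepsilon_0\|f\|$. The action on pairs is transitive, so this applies to the functions on pairs with sum zero. Taking $f=1_R-|R|/M$ gives (2) for any $\varepsilon\le\varepsilon_0^2/2$. We fix a rational such $\varepsilon$.

**Proposition 4.7.** *Given $u,\ell\ge1$ and queries to $P$, one can construct one of the following in deterministic time polynomial in $u+\ell$:*

1. *an $\ell$-tester;*
2. *formulas for a critical pair $(\mathcal A,\mathcal Z)$ of families of $0/1$ matrices with at least $u$ rows, such that both families are invariant under permuting rows and every matrix in $\mathcal Z$ has pairwise distinct rows.*

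*Proof.* **Parameters.** Choose a prime $p$ with $v=p^2+p+1\ge\max(u,2\ell+1)$ and $v=O(u+\ell)$. Put $M=v(v-1)$ and

$$\theta_0=1,\qquad \mu_i=\min(\theta_i,\,M-\theta_i),\qquad \theta_{i+1}=\theta_i+\lceil\varepsilon\mu_i/5\rceil .$$

This sequence never exceeds $M$. It grows geometrically up to $M/2$, and then its distance to $M$ shrinks geometrically. So the least $r$ with $\theta_r=M$ is $O(\log v)$. For $0\le i\le r$ let $L_i=\ell\,(7q)^{r-i}$. These numbers are polynomial in $u+\ell$.

Let $Y$ be the torus $(\mathbb Z/4L_0\mathbb Z)^2$, and identify $X$ with $[v]\times Y$. Each $S\in\Omega$ is then a matrix with rows $S_1,\dots,S_v\subseteq Y$ in which half of the entries are $1$. A set of columns *separates* the pair $(a,b)$ in $S$ if rows $a$ and $b$ differ on it.

**The procedure.** There are rounds $0,\dots,r$. Unless the procedure stops early, round $i$ ends with a critical pair $(\mathcal A,\mathcal Z)$ and $L_i$ disjoint sets of columns, called *blocks*, such that:

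- (a) $\mathcal A$ and $\mathcal Z$ are invariant under permuting the rows of the whole matrix, and under permuting the rows within any single block;
- (b) in every $S\in\mathcal Z$, every block separates at least $\theta_i$ pairs.

Round $0$ starts from $(\emptyset,\Omega)$, and its *candidates* are the single columns. Round $i\ge1$ starts from the pair of the previous round. It groups the $L_{i-1}$ blocks into sevens, and its candidates are the resulting $qL_i$ unions.

In round $i$, let $\chi(S)$ be the bit vector recording which candidates separate at least $\theta_i$ pairs in $S$. Put

$$\mathcal D=\{S\in\mathcal Z\mid\chi(S)\text{ has fewer than }L_i\text{ ones}\}.$$

If $P(\mathcal A\cup\mathcal D)=1$, stop early. Otherwise $(\mathcal A\cup\mathcal D,\ \mathcal Z\setminus\mathcal D)$ is critical, and we refine it by $\chi$, read as a binary number. On the new family $\mathcal Z$ the vector $\chi$ is constant and has at least $L_i$ ones. We take $L_i$ of the corresponding candidates as the new blocks, which gives (b). The old families and $\chi$ are invariant under permuting the rows of the whole matrix or of one candidate, which gives (a).

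Counting and comparison have formulas of polynomial size. In each round, the formula for $\mathcal Z$ grows by a polynomial amount. The formula for $\mathcal A$ grows by a bounded number of copies of that for $\mathcal Z$, plus a polynomial amount. Hence the procedure runs in polynomial time.

If round $r$ is completed, then $\theta_r=M$ yields alternative 2. If we stop early, then $(\mathcal A,\mathcal D)$ is critical, and it remains to supply $\pi_w$ and $\mathrm{dec}$ for Lemma 4.6.

**Stopping in round 0.** Here $\mathcal A=\emptyset$. Let $S\in\mathcal D$. Fewer than $L_0$ columns of $S$ are non-constant, so any two rows are at Hamming distance less than $L_0$. The average row has $8L_0^2$ elements. Thus both $S_v$ and its complement have more than $L_0^2$ elements.

We claim that

$$|S_v\mathbin{\triangle}(S_v+e)|\ge2L_0\quad\text{for }e=(1,0)\text{ or }e=(0,1). \tag{3}$$

Each line of the torus in direction $e$ on which $S_v$ is non-constant contributes at least $2$ to the left side. If (3) fails, there are fewer than $L_0$ such lines in each direction. Every horizontal line meets every vertical one, so all remaining lines carry the same constant value. The other value is then confined to fewer than $L_0^2$ points, a contradiction.

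For $j=1,\dots,\ell$, let $\pi_w$ translate row $2j-1$ by $(w_j,0)$ and row $2j$ by $(0,w_j)$. It leaves the other rows, including row $v$, unchanged. If $w_j=0$, then both of these rows of $\pi_wS$ are at distance less than $L_0$ from row $v$. If $w_j=1$, then one of them is at distance more than $L_0$, by (3) and the triangle inequality. Comparing these distances with $L_0$ defines $\mathrm{dec}$.

**Stopping in round $i\ge1$.** Let candidate $j$ consist of the blocks $B_0,\dots,B_6$. Let $\tau_j$ permute the rows within $B_a$ by $\gamma_a$, for $a=1,\dots,6$. By (a) for round $i-1$, we have $\tau_j\mathcal A=\mathcal A$. We claim that for $S\in\mathcal Z$,

$$\chi_j(S)=0\quad\text{implies}\quad\chi_j(\tau_jS)=1. \tag{4}$$

Suppose both bits are $0$. Write $\theta=\theta_{i-1}$, $\mu=\mu_{i-1}$ and $\eta=\varepsilon\mu/5$. Let $R_a$ be the set of pairs separated by $B_a$ in $S$. Each $R_a$ has at least $\theta$ elements by (b), and their union has at most $\theta_i-1<\theta+\eta$ elements. Hence $|R_0\mathbin{\triangle}R_a|<2\eta$.

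In $\tau_jS$, the blocks separate $R_0,\gamma_1R_1,\dots,\gamma_6R_6$, so the same argument gives $|R_0\mathbin{\triangle}\gamma_aR_a|<2\eta$. Consequently $|R_0\mathbin{\triangle}\gamma_aR_0|<4\eta$ for all $a$. But $\theta\le|R_0|<\theta+\eta$ implies

$$\varepsilon\min(|R_0|,\,M-|R_0|)\ \ge\ \varepsilon(\mu-\eta)\ \ge\ 4\eta .$$

This contradicts (2) and proves (4).

Take the code with $L=L_i$, which has one position per candidate. Let $\pi_w$ be the product of those $\tau_j$ with $\mathrm{enc}(w)_j=1$. Let $S\in\mathcal D$. By (4), $\chi_j(\pi_wS)=\mathrm{enc}(w)_j$ whenever $\chi_j(S)=0$. Fewer than $L_i$ positions have $\chi_j(S)=1$, so the decoder recovers $w$ from $\chi(\pi_wS)$. This defines $\mathrm{dec}$.

In both cases, each entry of $\pi_w^{-1}S$ is one of two entries of $S$, selected by a bit of $w$ or of $\mathrm{enc}(w)$. All formulas required by Lemma 4.6 can therefore be built in polynomial time. ∎

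### 4.4 Backward responsibility

*Code equivalence* asks whether two subspaces of $\mathbb F_2^u$, given by generator matrices, differ by a permutation of coordinates. *Quasi-polynomial* time means $2^{(\log m)^{O(1)}}$ on inputs of length $m$. Graph isomorphism has a quasi-polynomial algorithm [4] but is not known to be in P. For code equivalence, the best worst-case algorithms known to us are exponential (see [5] and the survey [17]).

**Theorem 4.8 (Hardness of backward verdicts).** *Let $V$ be any fair verdict rule and let $\mathbf t\in\{\mathbf s,\mathbf c\}$. Consider the problem of deciding whether $i\in V(g_{\mathbf t})$, given a player $i$, a game of perfect information with chance moves, an $E$-play and, if $\mathbf t=\mathbf c$, a pure strategy profile.*

1. *Graph isomorphism reduces to this problem by a deterministic polynomial-time Turing reduction.*
2. *Code equivalence reduces to this problem by a deterministic quasi-polynomial-time Turing reduction.*

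*Proof.* By Lemma 4.5, it suffices to solve both problems with queries to an arbitrary slice property $P$.

In both problems the symmetric group on $[u]$ acts on a set of $b$-bit strings, the action is computable in polynomial time, and we must decide whether two strings $x,y$ lie in the same orbit. Graphs are encoded by adjacency matrices. The map $(\alpha,x)\mapsto\alpha x$, with $\alpha$ given as a permutation matrix, then has formulas of polynomial size.

Codes of a given dimension are encoded by their reduced row echelon forms. The pivot columns of a generator matrix are determined by the ranks of its initial segments of columns. Entry $(a,j)$ of the echelon form is $1$ exactly if column $j$ lies outside the span of the pivot columns other than the $a$-th. Rank has uniform circuits of polylogarithmic depth [21]. So this action has formulas that can be constructed in quasi-polynomial time.

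Apply Proposition 4.7, with $\ell$ a sufficiently large polynomial in $u+b$.

**Alternative 2.** For $S\in\mathcal Z$, let $\alpha_S$ map each $a\in[u]$ to the lexicographic rank of row $a$ among the first $u$ rows. This is a permutation because the rows are distinct, and it has formulas of polynomial size. Refine $(\mathcal A,\mathcal Z)$ by

$$K_x(S)=\alpha_S\,x,$$

and let $t(x)$ be the value found. Some $S\in\mathcal Z$ has $K_x(S)=t(x)$, so $t(x)$ lies in the orbit of $x$.

Let a permutation $\beta$ of $[u]$ act on matrices by moving row $a$ to position $\beta(a)$. Then $\alpha_{\beta S}=\alpha_S\beta^{-1}$, and so $K_{\beta x}(\beta S)=K_x(S)$. Since $\mathcal A$ and $\mathcal Z$ are invariant under $\beta$, each family $\mathcal A_t$ formed for $\beta x$ is the image under $\beta$ of the one formed for $x$. The two bisections therefore receive the same answers, and $t(\beta x)=t(x)$. Hence $x$ and $y$ lie in the same orbit if and only if $t(x)=t(y)$.

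**Alternative 1.** We make isomorphisms unique by the method of Arvind and Kurur [3]. Let $H_i$ be the group of permutations that fix $x$ and each of $1,\dots,i$. Let $O_i$ be the orbit of $i$ under $H_{i-1}$. A permutation $\alpha$ is lexicographically least in $\alpha H_i$ if and only if

$$\alpha(j)=\min\alpha(O_j)\quad\text{for all }j>i. \tag{5}$$

Indeed, if $j$ is the first point moved by $\beta\in H_i$, then $\beta(j)\in O_j$, and $\alpha\beta$ precedes $\alpha$ exactly if $\alpha(\beta(j))<\alpha(j)$. For $j>i$, every element of $O_j\setminus\{j\}$ arises as such a $\beta(j)$.

We compute $O_u,\dots,O_1$ in this order. The permutations $\alpha\in H_{i-1}$ with $\alpha(i)=a$ form a left coset of $H_i$ if $a\in O_i$, and do not exist otherwise. Condition (5) uses only orbits already computed, and adding it leaves at most one solution. Likewise, the permutations with $\alpha x=y$, if there are any, form a left coset of $H_0$, and (5) with $i=0$ leaves at most one of them.

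Each of these $O(u^2)$ conditions on $\alpha$ is checked by a circuit of size polynomial in $u+b$. Introducing a variable for each gate turns it into a formula with the same number of solutions. We choose $\ell$ to bound the number of variables and force unused variables to be $0$. The $\ell$-tester then answers all these questions. ∎

**Remark 4.9.** Each fairness condition is needed. Without (V1), name the players $i$ with $g(\{i\})=1$. Without (V2), name everybody. Without (V3), name the least $i$ with $g(\{1,\dots,i\})=1$. These rules satisfy the other two conditions and take polynomial time.

For $\mathbf t=\mathbf c$ with pure profiles, chance moves are needed as well. Without them, $C$ satisfies (**C**) exactly if it contains all players who deviate from $\sigma$ on some play ending in $\neg E$. The responsible coalitions, and hence the non-null players, can then be listed in polynomial time.

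**Remark 4.10.** For the two rules of Section 3.1, more can be said. Player $z$ is non-null in $g_{\mathcal H}$ if and only if $\mathcal H\ne\emptyset$, so positivity of the backward responsibility values of [6] is NP-hard. The same holds for the forward value: if a new player $h$ chooses between $E$ and the tree $T_h$ of Lemma 4.3, then $g_{\mathbf f}=x_h\wedge g_{\mathcal H}$.

Backward verdicts of $V^*$ are coNP-hard. Given a graph with at least one edge, take the disjunction of $x_a\wedge x_b$ over its edges and conjoin it with $z_0\vee\dots\vee z_r$. Then $V^*$ names $z_0$ if and only if the graph has no vertex cover of size at most $r$.

## 5 Examples

We illustrate the rule $V^*$ on our running example and on two scenarios discussed in [6].

**Example 5.1 (Two emergencies, continued).** In Example 3.4, $V^*$ names operator 1 when the first emergency is not contained, and operator 2 when the second is not. It holds both forward responsible. Operator 3 is never named.

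**Example 5.2 (Marksmen).** One of ten marksmen has a live bullet, none of them knows who, and $E$ is the death of the prisoner. Only the full squad is forward or strategically backward responsible. Every singleton is then blocking, and $V^*$ names all ten. Its causal verdict names only the marksman with the live bullet.

**Example 5.3 (Prisoner's death).** A prisoner dies if guard 1 loads a gun that guard 2 fires, or if guard 3, who moves last, fires his own gun. Here $g_{\mathbf f}=(x_1\vee x_2)\wedge x_3$, so $V^*$ holds only guard 3 forward responsible.

Now consider the play $\rho$ on which guards 1 and 2 kill the prisoner and guard 3 does nothing. Then $g_{\mathbf s,\rho}=g_{\mathbf f}$. The Shapley value gives guard 3 the largest share, $2/3$, and $V^*$ names him alone. A reader who rejects this verdict can take Theorem 3.5 as an impossibility result. To avoid the verdict, one must give up fairness or consistency, or use more information than the responsible coalitions.

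## 6 Comparison to other approaches

### 6.1 Power indices and diagnoses

Dubey's characterization of the Shapley value on simple games [15] also constrains conjunctions, but through an additive identity involving both $g\wedge g'$ and $g\vee g'$. The degree of responsibility [13] is based on the smallest responsible coalition containing a player, and has been axiomatized through numerical monotonicity and efficiency conditions [11]. Theorem 3.5 uses no numerical axiom.

Small blocking sets are familiar objects. They underlie the criticality-based ranking of players (see [2]). If responsible coalitions are read as conflicts, then smallest blocking sets are the diagnoses of least cardinality in Reiter's theory [22]. Our contribution is that consistency between forward and backward verdicts forces their use.

### 6.2 Complexity of particular measures

The hardness results in [7, 14, 20] concern specified values. Bienvenu, Figueira and Lafourcade [10] obtain tractable measures for unions of conjunctive queries in data complexity, where the minimal winning coalitions can be listed. This parallels the tractable case in Remark 4.9.

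One of their requirements is that *every* relevant player receive a positive value. In our setting, that requirement gives NP-hardness at once, as in Remark 4.10. Theorem 4.8 does not assume it, and so also covers rules that name only some of the relevant players. For an index whose support is a fair rule, it applies to exact computation and to multiplicative approximation, since both reveal the support. It does not exclude additive estimates obtained by sampling.

### 6.3 Analogues of Rice's theorem

Borchert and Stephan [12] proved that non-trivial properties of the *number* of satisfying assignments of a circuit are UP-hard, and Hemaspaandra and Rothe [16] strengthened this bound. Impagliazzo et al. [18] derive satisfiability algorithms from efficiently decidable properties that are highly sensitive at a function with small circuits. Lemma 4.6 follows the same idea.

Counting properties are invariant under all permutations of the truth table. A slice property is only invariant under permutations of the variables, and no sensitivity is assumed. Proposition 4.7 deals with this weaker hypothesis by either locating enough sensitivity or extracting canonical forms.

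## 7 Conclusion

We have examined how far two features of coalitional responsibility extend to individuals, for rules that depend only on the responsible coalitions. The link between forward and strategic backward responsibility survives under exactly one fair rule, and its forward version has a quasi-polynomial algorithm. No fair rule gives polynomial-time backward verdicts unless graph isomorphism is in P, and none gives quasi-polynomial ones unless code equivalence has a quasi-polynomial algorithm. We leave open whether backward verdicts are NP-hard for every fair rule, and whether some fair rule has polynomial-time forward verdicts.
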